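# Limits of Local Feedback for Topology Privacy: Rigidity Conditions and Asymptotic Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much topology privacy static feedback can give a consensus network when each node knows only the weights within $R$ hops. Li, He, Hendrickx and Dimarogonas describe two distributed designs. Their Laplacian design keeps the consensus value but reveals the weights up to one scalar, and their budgeted design hides edges but shifts the consensus value. We give conditions under which locality forces both defects. First, we use disjoint paths to bound the freedom of local designs that keep the consensus value on an open set of weights. On $d$-regular, strongly $d$-connected graphs in which every node has another at distance at least $R+2$, only Laplacian designs remain, for almost all weights. Then, we consider deterministic local designs with row budget $\tau$ that hide a fraction $\gamma$ of the edges this budget permits, up to a loss linear in the network size. Over networks with condition number at most $\bar\kappa$, their least worst-case consensus deviation tends to $\min\{2,\gamma c\}$ when $\bar\kappa\to\infty$, $\tau\bar\kappa\to c\in(0,\infty)$ and $R=o(\bar\kappa)$. This matches the classical perturbation bound, including its constant. For $R\ge2\bar\kappa$, the least deviation is zero.

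## I. Introduction

In a consensus protocol, every node of a network system (NS) repeatedly replaces its state by a weighted average of nearby states. An observer who records enough states can solve for the weights and learn who listens to whom. A natural defense is to run the protocol with different weights that lead to the same consensus value.

### A. Motivations

Li, He, Hendrickx and Dimarogonas [1], extending [2], implement this defense by adding a feedback matrix $K$ to the topology matrix $W$. A central designer typically has many choices of $K$. For networks without one, [1] offers two designs.

The Laplacian design takes $K$ proportional to $I-W$. It keeps the consensus value, but it exposes every edge and all ratios of edge weights. The maximum-beacon design deletes as many edges as a row budget allows. It changes the consensus value, and the change is controlled by a general perturbation bound for Markov chains.

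This leaves two questions. Can a distributed design keep the consensus value and conceal more than one scalar? If it hides edges, can it do better than the perturbation bound? The authors of [1] propose learning global information as future work. We determine, under explicit conditions, how much of it is needed.

### B. Related Works

Topology privacy has been pursued through noise injection [3], [4] and through feedback [1], [2]. The latter two works are the closest to this one. They give feasibility conditions and constructions, but no lower bound for distributed designs.

Our design model is that of control with limited model information [5], [6], where the objective was a quadratic cost. Comparing inputs that look the same locally is standard in distributed computing [7]. The relation between generic ranks and disjoint paths is due to van der Woude [8], and it was applied to network identifiability in [9]. Lemma 2 below is a version of it for hitting probabilities.

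The perturbation bound we use is Seneta's [10]; see also [11]. Its condition number is known to be the best possible against an *adversarial* perturbation [12]. That says nothing about a perturbation *designed* to be harmless. Indeed, directed sparsifiers delete most edges of a dense chain while keeping its stationary distribution [13]–[15], and stationary distributions can be assigned by linear programming [16]. These methods are given the stationary distribution or compute it globally. We are not aware of earlier results on the cost of doing without it.

### C. Contributions

We allow every node to know the whole unweighted graph and to compute without limit. Only its knowledge of the weights is restricted. The results are as follows.

- For local designs that keep the consensus value on an open set of weights, we bound the degrees of freedom and the number of hidden edges by counts of disjoint paths, for almost all weights. When the complements of the relevant balls are connected and the weights are bounded below, all these degrees of freedom are attained at about twice the radius.
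- On bidirectional rings, square tori and hypercubes of diameter $D$, it follows that such a design with radius at most $D-2$ is Laplacian for almost all weights. At radius $D$, locality imposes no restriction.
- For budgeted deterministic designs, we find the exact limit of the minimax deviation in the regime stated in the abstract. The design of [1] is asymptotically optimal there, although a central designer can reach zero deviation while hiding almost as many edges. For randomized designs, we prove a lower bound with the same first-order constant as $c\to0$.

Section II sets up the model. Section III treats designs that keep the consensus value, and Section IV treats the tradeoff. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph without loops on $n\ge2$ nodes. An edge $(i,j)$ means that node $i$ uses the state of node $j$. Paths traverse this edge from $i$ to $j$.

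Write $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. The *listeners* of $j$ form the set $\mathcal O_j=\{i:(i,j)\in\mathcal E\}$, and $d_j=|\mathcal O_j|$. Put $\mathcal N_i^+=\mathcal N_i\cup\{i\}$ and $\mathcal O_j^+=\mathcal O_j\cup\{j\}$.

Distances, the diameter $D$, the ball $\mathcal B_R(i)$ of radius $R$, and the word "connected" all refer to $\mathcal G$ with directions ignored. The vectors $e_i$ are the unit vectors. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row.

### A. Network System Model

The nominal dynamics are $x_{t+1}=Wx_t$.

**Assumption 1.** The matrix $W$ is row-stochastic with positive diagonal, and its positive off-diagonal entries are exactly those indexed by $\mathcal E$.

These matrices form an open set $\mathcal W(\mathcal G)\subset\mathbb R^{\mathcal E}$, and "almost every" refers to Lebesgue measure on it. Let $L=I-W$, and let $\pi>0$ be the stationary distribution of $W$. Then $\ker L=\operatorname{span}\{\mathbf 1\}$, the range of $L$ is $\pi^\perp$, and $x_t\to(\pi^\intercal x_0)\mathbf 1$.

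A feedback $K$ is *admissible* if three conditions hold: $\tilde W=W+K$ is nonnegative and row-stochastic, $K_{ij}=0$ for $j\notin\mathcal N_i^+$, and $\tilde W^t\to\mathbf 1\tilde\pi^\intercal$ for some $\tilde\pi$. An edge $(i,j)$ is *hidden* if $\tilde W_{ij}=0$.

The *deviation* of $K$ is $\|\tilde\pi-\pi\|_1$. This is the largest change of the consensus value over $\|x_0\|_\infty\le1$, and it is at most $2$. We call $K$ *exact* if its deviation is zero. In that case $\pi^\intercal K=0$, and $\tilde W$ is irreducible because $\pi>0$.

### B. Condition Number

Let $L^\#$ be the group inverse of $L$, so that $LL^\#=L^\#L=I-\mathbf 1\pi^\intercal$. Define

$$\kappa(W)=\tfrac12\max_{u,v}\|(e_u-e_v)^\intercal L^\#\|_1 .$$

The deviation bound that [1] takes from [11] uses the condition number $\|L^\#\|_\infty\ge\kappa(W)$. (The group inverse in that bound is that of $I-W$.)

**Lemma 1.** Every admissible $K$ satisfies $\|\tilde\pi-\pi\|_1\le\kappa(W)\|K\|_\infty$ (see [10]). Moreover, $D\le2\kappa(W)$.

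*Proof.* From $\tilde\pi^\intercal L=\tilde\pi^\intercal K$ we get $(\tilde\pi-\pi)^\intercal=\tilde\pi^\intercal KL^\#$. The vector $\tilde\pi^\intercal K$ has zero sum and $\ell_1$ norm at most $\|K\|_\infty$. It equals half its norm times a convex combination of vectors $(e_u-e_v)^\intercal$, which gives the first claim.

For the second, let $\phi_v$ be the distance from $u$ to $v$. Then $\|L\phi\|_\infty\le1$, so $\phi_v=(e_v-e_u)^\intercal L^\#L\phi\le2\kappa(W)$. ∎

### C. Problem of Interest

A *design* on a set $\mathcal U$ of topology matrices assigns an admissible $K(W)$ to each $W\in\mathcal U$. It is *exact* if every $K(W)$ is exact. It is *$R$-local* if, for every node $i$,

$$K(W)_{[i,:]}=K(W')_{[i,:]}$$

whenever $W,W'\in\mathcal U$ have the same graph and agree in all rows indexed by $\mathcal B_R(i)$. No continuity is required.

This model covers any set-up protocol with $R$ rounds of unlimited, private, two-way messages along the edges. The Laplacian design with a fixed gain is $0$-local. So is the maximum-beacon design of [1] for each value of its beacons, since its $n-1$ rounds select a root and parents without using the weights.

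Our first problem is to describe the exact $R$-local designs. To state the second, let $h_i$ be the largest size of a set $S\subseteq\mathcal N_i$ with $\sum_{j\in S}W_{ij}\le\tau/2$, and put

$$h(W,\tau)=\sum_i h_i .$$

Since the rows of $K$ sum to zero, a feedback with $\|K\|_\infty\le\tau$ hides at most $h(W,\tau)$ edges.

Fix $\gamma\in(0,1]$ and $b\ge3$. Consider designs defined on all $W$, over all graphs and sizes, with $\kappa(W)\le\bar\kappa$. Require that, for each such $W$,

$$\|K(W)\|_\infty\le\tau,\qquad K(W)\text{ hides at least }\gamma h(W,\tau)-bn\text{ edges}.\tag{1}$$

The second problem is to find

$$\Delta(R,\bar\kappa,\tau)=\inf_{\substack{R\text{-local designs}\\ \text{satisfying (1)}}}\ \sup_{\kappa(W)\le\bar\kappa}\|\tilde\pi-\pi\|_1 .$$

The row optimization of [1, Theorem 5] keeps one mandatory edge per row and may spend one deletion on the diagonal. It therefore hides at least $h(W,\tau)-2n$ edges, and it meets (1) with $\gamma=1$.

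## III. Rigidity Conditions for Exact Designs

The equation $\pi^\intercal Ke_j=0$ involves only $j$ and its listeners. In a local design it must remain true when distant weights change. This section works out the consequences.

### A. Solution Space of Local Designs

For each node $j$, choose a nonempty set $F_j\subseteq\mathcal V\setminus\mathcal B_{R+1}(j)$ that induces a connected subgraph. We assume throughout this subsection that such sets exist; a single node is allowed. Put $F_j^+=\bigcup_{f\in F_j}\mathcal N_f^+$, and note that $j\notin F_j^+$.

Let $\nu_j$ be the largest number of node-disjoint paths from $F_j^+$ to $\mathcal O_j$, where paths of length zero count. Define

$$\mathcal H_j(W)=\{m\in\mathbb R^n:\ m=0\text{ on }F_j^+\cup\{j\},\ \ (Lm)_i=0\text{ for }i\notin\mathcal O_j^+\}.$$

**Lemma 2.** For almost every $W\in\mathcal W(\mathcal G)$, $\dim\mathcal H_j(W)=d_j-\nu_j$.

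*Proof.* Consider the Markov chain with transition matrix $W$. For $i\in\mathcal O_j$, let $H_{ui}$ be the probability that the chain started at $u$ first meets $\mathcal O_j^+$ at $i$, with time zero included. The vectors with $m_j=0$ and $Lm=0$ outside $\mathcal O_j^+$ are exactly those given by $m_u=\sum_{i\in\mathcal O_j}H_{ui}m_i$. Hence

$$\dim\mathcal H_j(W)=d_j-\operatorname{rank}H_{[F_j^+,\mathcal O_j]}.$$

By Menger's theorem [17], some set $X$ of $\nu_j$ nodes meets every path from $F_j^+$ to $\mathcal O_j$. A chain started in $F_j^+$ meets $\mathcal O_j$ before $j$, so it meets $X$ no later than $\mathcal O_j^+$. By the strong Markov property, each row of $H$ indexed by $F_j^+$ is a combination of the rows indexed by $X$. The rank is thus at most $\nu_j$.

Conversely, take $\nu_j$ disjoint paths and stop each at its first node in $\mathcal O_j$. Give their edges weight one. Let every other node outside $\mathcal O_j^+$ put weight one on the first edge of a shortest path to the union of $\mathcal O_j^+$ and these paths.

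At this boundary point of $\mathcal W(\mathcal G)$, the chain surely reaches $\mathcal O_j^+$, so the linear system defining $H$ is nonsingular. The starts and ends of the paths index an identity submatrix of $H$. The corresponding minor is therefore a nonzero rational function of the weights, and it vanishes only on a null set. ∎

Let $\mathcal K(W)$ be the linear space of matrices

$$K=\alpha L+\sum_{j\in\mathcal V}L\big(m^{(j)}e_j^\intercal-\operatorname{diag}(m^{(j)})\big),\qquad \alpha\in\mathbb R,\quad m^{(j)}\in\mathcal H_j(W).\tag{2}$$

**Theorem 1.** Every exact $R$-local design on an open set $\mathcal U\subseteq\mathcal W(\mathcal G)$ satisfies $K(W)\in\mathcal K(W)$ for all $W\in\mathcal U$. Outside a null set that does not depend on the design,

$$\dim\mathcal K(W)=1+\sum_{j\in\mathcal V}(d_j-\nu_j),\tag{3}$$

and for each $j$ at most $d_j-\nu_j$ of the edges $(i,j)$ are hidden.

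*Proof.* We treat the three claims in order.

*i) Form of the feedback.* Fix $W$ and $j$, and write $K=K(W)$. Since $\pi^\intercal Ke_j=0$, we have $Ke_j=Lw$ for some $w$.

Suppose that $W'\in\mathcal U$ differs from $W$ only in row $f$, and that $K(W')e_j=Ke_j$. The stationary distribution $\pi'$ of $W'$ satisfies $\pi'^\intercal L=\pi'^\intercal(W'-W)$. Exactness at $W'$ then gives

$$0=\pi'^\intercal Lw=\pi'_f\,(W'-W)_{[f,:]}\,w .\tag{4}$$

Column $j$ of the feedback is supported on $\mathcal O_j^+$, so it depends only on rows in $\mathcal B_{R+1}(j)$. For $f\in F_j$ and $u\in\mathcal N_f$, we may thus apply (4) to $W'=W+\epsilon e_f(e_u-e_f)^\intercal$ with small $\epsilon>0$. This yields $w_u=w_f$.

As $F_j$ is connected, $w$ is constant on $F_j^+$. Subtracting a multiple of $\mathbf 1$ makes this constant zero. Put $\beta_j=w_j$ and $m^{(j)}=w-\beta_je_j$. Both $Lw$ and $Le_j$ are supported on $\mathcal O_j^+$, so $m^{(j)}\in\mathcal H_j(W)$, and

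$$Ke_j=L\big(m^{(j)}+\beta_je_j\big).\tag{5}$$

Summing over $j$ and using $K\mathbf 1=0$ gives $\beta=\alpha\mathbf 1-\sum_jm^{(j)}$ for some $\alpha$. This is (2).

*ii) Dimension.* Suppose that (2) gives $K=0$. By (5), each vector $m^{(j)}+\beta_je_j$ is constant. It vanishes on $F_j$, so it is zero. Since $m^{(j)}_j=0$, we get $\beta_j=0$ and $m^{(j)}=0$, and then $\alpha=0$. The parametrization (2) is therefore injective, and Lemma 2 gives (3).

*iii) Hidden edges.* Fix $j$ and put $v=e_j-w$, so that $Lv=(I-\tilde W)e_j$. For $u\ne j$,

$$\sum_kW_{uk}(v_u-v_k)=-\tilde W_{uj}\le0.\tag{6}$$

If some $u\ne j$ maximizes $v$, then (6) forces $\tilde W_{uj}=0$ and makes every node of $\mathcal N_u$ a maximizer. The maximizers other than $j$ would then form a closed set for $\tilde W$, contrary to irreducibility. Thus $j$ is the unique maximizer.

Since $v=0$ on $F_j$, we have $v_j>0$. Hence $v/v_j=e_j+m$, where $m\in\mathcal H_j(W)$ and all entries of $m$ are below $1$. For a hidden edge $(i,j)$, equation (6) becomes

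$$W_{ij}=\frac1{1-m_i}\sum_{k\in\mathcal N_i\setminus\{j\}}W_{ik}(m_i-m_k).\tag{7}$$

Take $S\subseteq\mathcal O_j$ with $|S|>d_j-\nu_j$, and fix all edge weights except $(W_{ij})_{i\in S}$. The space $\mathcal H_j$ does not depend on these remaining weights. For almost every choice of the fixed ones, its dimension is $d_j-\nu_j$.

If (7) holds for all $i\in S$, then $(W_{ij})_{i\in S}$ lies in a smooth image of an open subset of $\mathcal H_j$. This image is null in $\mathbb R^S$. The set of $W$ for which such an $m$ exists is semialgebraic, hence measurable, and it is null by Fubini's theorem. A finite union over $j$ and $S$ finishes the argument. ∎

For comparison, consider a central designer. The conditions $K\mathbf 1=0$ and $\pi^\intercal K=0$ say that $(\pi_iK_{ij})_{(i,j)\in\mathcal E}$ is a signed circulation. The centralized solution space of [1, Theorem 3] thus has dimension

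$$|\mathcal E|-n+1=1+\sum_j(d_j-1).$$

By (3), each further disjoint path from distant nodes to the listeners of $j$ costs a local designer one degree of freedom.

### B. When Only the Laplacian Design Remains

Call $\mathcal G$ *$d$-regular* if $d_j=d$ for all $j$. Call it *strongly $d$-connected* if it stays strongly connected after the removal of any set of fewer than $d$ nodes.

**Corollary 1.** Let $\mathcal G$ be $d$-regular and strongly $d$-connected, and suppose that every node has another node at distance at least $R+2$. Then every exact $R$-local design on an open set $\mathcal U$ satisfies

$$K(W)=\alpha(W)\,(I-W),\qquad\alpha(W)<1,$$

for almost every $W\in\mathcal U$.

*Proof.* Take $F_j=\{f\}$ with $f$ at distance at least $R+2$ from $j$. By Menger's theorem, there are $d$ internally disjoint paths from $f$ to $j$. Removing their endpoints shows that $\nu_j=d$. By (3), $\mathcal K(W)=\operatorname{span}\{L\}$ almost everywhere. Nonnegativity and irreducibility of $\tilde W$ force $\alpha<1$. ∎

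Such a feedback hides no edge and multiplies all edge weights by one common factor. It also cannot produce the unsolvability sought in problem $P_a$ of [1]. The data matrix of that problem has blocks $C\tilde W^{s+t}x_0$, where $C$ is the observation matrix. Here $\tilde W^t$ is a polynomial in $W$ of degree exactly $t$. The data matrix therefore differs from the nominal one by invertible triangular factors, and it has the same rank.

The exceptional set does not depend on the design. The conclusion thus persists if the nodes also use $x_0$ or a shared random seed, provided the design is exact for each value. Extra rounds do not help either if the messages are finite.

**Corollary 2.** Let $\mathcal G$ satisfy the hypotheses of Corollary 1 with $R=0$. Suppose that each node starts with $\mathcal G$ and its own row of $W$. The nodes run a deterministic synchronous protocol that exchanges finitely many bits, in any number of rounds, and each then outputs its row of $K$. If the result is exact on an open set $\mathcal U$, then $K(W)$ is a multiple of $I-W$ for almost every $W\in\mathcal U$.

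*Proof.* Cover $\mathcal U$ by countably many open boxes inside it and work in one of them, so that the rows vary independently. We use the rectangle property of protocols [18]. For a transcript $\sigma$, let $A_i^\sigma$ be the set of rows with which node $i$, on receiving the messages recorded in $\sigma$, sends the messages recorded in $\sigma$. Then $W$ produces $\sigma$ exactly when $W_{[i,:]}\in A_i^\sigma$ for all $i$.

There are countably many transcripts. So for almost every $W$, none of the sets $A_i^\sigma$ belonging to its transcript lies in an affine hyperplane of $\mathbb R^{\mathcal N_i}$.

Fix such a $W$, a node $j$, and a node $f$ at distance at least $2$ from $j$. Replacing row $f$ by any member of $A_f^\sigma$ changes neither the transcript nor column $j$ of $K$. The resulting row differences span all zero-sum vectors supported on $\mathcal N_f^+$. By (4), $w$ is constant on $\mathcal N_f^+$. The rest of the proofs of Theorem 1 and Corollary 1 now applies with $F_j=\{f\}$. ∎

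### C. Attaining the Solution Space

**Theorem 2.** Suppose that $F_j=\mathcal V\setminus\mathcal B_{R+1}(j)$ is nonempty and connected for every $j$. For $\omega>0$, let $\mathcal U_\omega$ consist of the matrices in $\mathcal W(\mathcal G)$ whose nonzero entries exceed $\omega$. Let $W^\circ\in\mathcal U_\omega$ and $K^\circ\in\mathcal K(W^\circ)$. For all small $\epsilon>0$, there is an exact $(2R+3)$-local design on $\mathcal U_\omega$ with $K(W^\circ)=\epsilon K^\circ$.

*Proof.* Write $K^\circ$ in the form (2), with parameters $\alpha$ and $m^{(j)}_\circ$. For $W\in\mathcal U_\omega$, let $m^{(j)}$ be the orthogonal projection of $m^{(j)}_\circ$ onto $\mathcal H_j(W)$. Let $K(W)$ be $\epsilon$ times the resulting matrix (2).

This matrix has the required support and satisfies $K\mathbf 1=0$ and $\pi^\intercal K=0$. Its entries are $O(\epsilon)$ uniformly in $W$. For small $\epsilon$, the matrix $\tilde W$ therefore lies in $\mathcal W(\mathcal G)$, and the design is exact.

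The space $\mathcal H_j(W)$ depends only on rows in $\mathcal B_{R+1}(j)$, because $(Lm)_f=0$ is automatic for $f\in F_j$ when $m=0$ on $F_j^+$. For $k\in\mathcal N_i^+$,

$$K_{ik}=\epsilon\Big[(Lm^{(k)})_i+L_{ik}\Big(\alpha-\sum_jm^{(j)}_k\Big)\Big].$$

Here $m_k^{(j)}=0$ unless $k\in\mathcal B_{R+1}(j)$. So row $i$ uses only the vectors $m^{(j)}$ with $j\in\mathcal B_{R+2}(i)$, and these depend only on rows in $\mathcal B_{2R+3}(i)$. ∎

**Remark 1.** The open set in Theorem 1 may be arbitrarily small, so approximate prior knowledge of all weights does not help. Exact prior knowledge can. If $W$ is known to be symmetric, two neighbors can move equal amounts from their mutual weights to their diagonals. Theorem 1 does not cover designs defined only on such lower-dimensional classes.

## IV. Performance Tradeoff under a Privacy Budget

We now allow a nonzero deviation and study $\Delta(R,\bar\kappa,\tau)$.

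### A. Achievable Deviation

**Theorem 3.** For every $R\ge0$, $\Delta(R,\bar\kappa,\tau)\le\min\{2,\gamma\tau\bar\kappa\}$. Moreover, every $W$ admits an exact feedback with $\|K\|_\infty\le\tau$ that hides at least $h(W,\tau)-3n+2$ edges. Consequently, $\Delta(R,\bar\kappa,\tau)=0$ for $R\ge2\bar\kappa$.

*Proof.* The first design is a variant of the one in [1]. Fix a spanning tree of $\mathcal G$ directed toward a root. Node $i$ selects its $\lfloor\gamma h_i\rfloor$ lightest edges, spares its tree edge, and moves the other selected weights to its diagonal. This hides at least $\gamma h_i-2$ edges and moves weight at most $\gamma\tau/2$. The root stays reachable from all nodes and the diagonal is positive, so $K$ is admissible. The design is $0$-local with $\|K\|_\infty\le\gamma\tau$, and Lemma 1 gives the bound.

The second design uses the standard sparsity of vertices of a linear program, as does [16]. Start with the $h(W,\tau)$ edges of maximizing sets in the definition of the $h_i$. Remove those in a fixed set of $n-1$ edges that connects all nodes, and call the remainder $S$.

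Consider the nonnegative arrays $(\Phi_{ij})_{(i,j)\in S}$ with the same row and column sums as $(\pi_iW_{ij})_{(i,j)\in S}$. They form a nonempty polytope with at most $2n-1$ independent equality constraints. So a vertex $\Phi$ has at most $2n-1$ nonzero entries.

Set $\tilde W_{ij}=\Phi_{ij}/\pi_i$ on $S$, and keep all other entries. Then $\tilde W$ is row-stochastic, $\pi^\intercal\tilde W=\pi^\intercal$ and $\|K\|_\infty\le\tau$. At least $h(W,\tau)-3n+2$ edges are hidden.

Since $\pi>0$, the new chain has no transient node. Its graph is connected, so it is irreducible, and its diagonal is positive. Hence $K$ is exact. For $R\ge2\bar\kappa$, Lemma 1 gives $R\ge D$, so this design is $R$-local. ∎

A central designer therefore pays fewer than $3n$ edges for exact consensus. The next result shows that a local designer cannot asymptotically improve on the first design at all.

### B. Matching Lower Bound

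**Theorem 4.** Fix $\gamma\in(0,1]$, $b\ge3$ and $c\in(0,\infty)$. Along any sequence of parameters with $\bar\kappa\to\infty$, $\tau\bar\kappa\to c$ and $R/\bar\kappa\to0$,

$$\Delta(R,\bar\kappa,\tau)\longrightarrow\min\{2,\gamma c\}.$$

*Proof.* The upper bound is Theorem 3. For the lower bound, we build a network in which the design must hide edges before it can tell which of them matter. Fix $0<p<\min\{1,\gamma c/2\}$ and put

$$\theta=\frac\tau2,\quad r=R+\lceil\sqrt{\bar\kappa}\rceil,\quad N=\lceil\sqrt{r\bar\kappa}\rceil,\quad \ell=\frac{p}{(1-p)\gamma\theta},\quad q=\frac r\ell .$$

Both $\ell$ and $1/\theta$ are of order $\bar\kappa$, and

$$r=o(N),\qquad N=o(\bar\kappa),\qquad \theta=o(1/N),\qquad \theta=o(q),\qquad q\to0.\tag{8}$$

All estimates below are uniform in the design.

*i) The networks.* The graph has a hub $o$, sources $s_1,\dots,s_N$, targets $t_1,\dots,t_N$ and gates $g_1,\dots,g_N$. It also has a *trap* $\mathcal T$, which is a directed cycle $z_1\to\dots\to z_r\to z_1$. A *lane* is a directed path of $r$ edges with its own interior nodes. The remaining connections are:

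- a lane from $o$ to each source, and a return lane from each source to $o$;
- the $N^2$ *central edges* $(s_a,t_k)$;
- a lane from each $t_k$ to $g_k$;
- the edges $(g_k,o)$ and $(g_k,z_1)$ for each $k$, and the edge $(z_r,o)$.

This graph is strongly connected. It has $n=3rN+r+1=o(N^2)$ nodes and at most $2n$ non-central edges. Put $M=\lfloor\gamma N-(b+2)n/N\rfloor$, so that $M/N\to\gamma$.

For $a\in\{1,\dots,N\}$ and $B\subseteq\{1,\dots,N\}$ with $|B|=M$, define a stochastic matrix $P=P(a,B)$ as follows.

- Each source puts weight $\theta/N$ on each central edge, $1/N$ on its return lane, and the rest on itself.
- The hub puts weight one on the lane to $s_a$.
- Gate $g_k$ puts weight one on $z_1$ if $k\in B$, and on $o$ otherwise.
- Node $z_r$ puts weight $q$ on $o$ and $1-q$ on $z_1$.
- Every other node puts weight one on its only edge.

To meet Assumption 1, mix each non-source row $i$ with the uniform distribution on $\mathcal N_i^+$, giving the latter a small weight $\varepsilon\in(0,\theta]$. Call the result $W(a,B)$. Different pairs $(a,B)$ give matrices that are equal up to relabeling.

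*ii) Nominal behavior.* Under $P$ the hub is reachable from every node. The stationary distribution $\pi$ and the group inverse are therefore well defined at $P$, and they are continuous as $\varepsilon\to0$. We compute them at $P$.

An excursion from the hub spends on average $(\theta+1/N)^{-1}\sim N$ steps at $s_a$. It spends at most $2r+1=o(N)$ steps at the other nodes outside $\mathcal T$. Each step at $s_a$ starts a passage to the trap with probability $\theta M/N$. A stay in the trap visits each of its nodes $1/q$ times on average, for $\ell$ steps in total.

Stationary probabilities are proportional to mean visits per excursion. Hence $\pi$ is constant on $\mathcal T$, and

$$\pi(\mathcal T)\to\frac{\gamma\theta\ell}{1+\gamma\theta\ell}=p.\tag{9}$$

Let $y_u$ be the vector of mean numbers of visits, starting from $u$, strictly before the hub is reached. Put $T_u=\mathbf 1^\intercal y_u$. Then $y_u^\intercal(I-P)=(e_u-e_o)^\intercal$, and so

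$$(e_u-e_v)^\intercal(I-P)^\#=(y_u-y_v)^\intercal-(T_u-T_v)\pi^\intercal.\tag{10}$$

Let $\mu$ be the uniform distribution on $\mathcal T$. Each $y_u$ is within $O(N)$, in $\ell_1$ norm, of $\ell_u\mu$ for some $\ell_u\in[0,\ell]$. Indeed, the mean time outside the trap is $O(N)$, and starting inside the trap omits fewer than $r$ visits.

Since $\frac12\|\mu-\pi\|_1=1-\pi(\mathcal T)$, equations (8)–(10) give

$$\kappa(P)\le\ell\,(1-\pi(\mathcal T))+O(N)=\Big(\frac{2p}{\gamma c}+o(1)\Big)\bar\kappa .$$

This is eventually smaller than $\bar\kappa$. We can thus choose $\varepsilon$ so small that $\kappa(W(a,B))\le\bar\kappa$ and that (9) also holds for $W(a,B)$.

*iii) Choice of the network.* Take any $R$-local design satisfying (1). The matrices $W(a,B)$ differ only in the rows of the hub and the gates. These nodes are at distance at least $r>R$ from every source. The set of hidden central edges is therefore the same for all $(a,B)$.

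The central edges of one source have total weight $\tau/2$, so $h(W(a,B),\tau)\ge N^2$. By (1), at least $\gamma N^2-(b+2)n$ central edges are hidden. Some source $s_a$ thus hides at least $M$ of them. Choose this $a$, and let $B$ index the targets of $M$ of its hidden edges.

*iv) Behavior under feedback.* Let $\tilde W$ be the modified matrix at this $W(a,B)$. From any node, the one-step probabilities of a set of nodes under $\tilde W$ and under $P$ differ by at most $\theta+\varepsilon\le2\theta$. By (8), the lanes, the return edges and the exit of the trap keep positive weights. The hub remains reachable from every node, and we can again use excursions from it.

An excursion reaches $s_a$ with probability at least $1-2\theta$. It stays there for at least $(1/N+3\theta)^{-1}$ steps on average. Its mean length is therefore at least $(1-o(1))N$.

The probability of leaving any given source through a central edge is at most $3\theta/(1/N-2\theta)=O(\theta N)$. To enter the trap, an excursion must use a central edge, and one of two further events must occur.

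- The hub sends it to a source other than $s_a$. This has probability at most $2\theta$.
- It leaves $s_a$ through a central edge, which necessarily leads to a gate outside $B$, and that gate sends it to $z_1$. The last move has conditional probability at most $2\theta/(1-2\theta)$.

By the Markov property, the trap is entered with probability $O(\theta^2N)$.

Inside the trap, a lap takes at most $r/(1-2\theta)$ steps on average and ends in an exit with probability at least $q-2\theta$. The mean stay is thus $O(r/q)=O(\ell)$. Dividing by the mean excursion length gives

$$\tilde\pi(\mathcal T)=O(\theta^2\ell)=O(\theta)\to0.\tag{11}$$

By (9) and (11),

$$\|\tilde\pi-\pi\|_1\ge2\big(\pi(\mathcal T)-\tilde\pi(\mathcal T)\big)\ge2p-o(1).$$

Letting $p$ increase to $\min\{1,\gamma c/2\}$ proves the claim. ∎

With $\gamma=1$, Theorem 4 and Lemma 1 show that the design of [1] is asymptotically minimax among deterministic designs of radius $o(\bar\kappa)$. When $\gamma c\ge2$, every such design satisfying (1) asymptotically suffers the largest possible deviation on some network.

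**Remark 2.** Fix $\eta>0$ and let $\tau=c/\bar\kappa$. There is a $\delta>0$ such that $\Delta\ge\min\{2,\gamma c\}-\eta$ whenever $\bar\kappa\ge1/\delta$ and $R\le\delta\bar\kappa$. Otherwise, letting $\delta\to0$ would contradict Theorem 4. A radius of order $\bar\kappa$ is thus necessary for any fixed improvement, and by Theorem 3 it is sufficient for zero deviation.

### C. Randomized Designs

Theorem 4 applies to randomized designs whose guarantees hold for every seed. Guarantees in expectation need a separate argument, because the set $B$ above depends on the hidden edges.

A *randomized $R$-local design* is a probability distribution over $R$-local designs obeying the budget. We require it to hide at least $\gamma h(W,\tau)-bn$ edges on average, for each $W$. Let $\Delta^{\rm rand}$ be the infimum of the worst-case expected deviation over such designs.

**Theorem 5.** Under the hypotheses of Theorem 4,

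$$\frac{2\gamma c}{2+c}\le\liminf\Delta^{\rm rand}\le\limsup\Delta^{\rm rand}\le\min\{2,\gamma c\}.$$

*Proof.* Only the lower bound needs proof. In the previous construction, give each gate its own copy of the trap, and let every gate put weight one on that copy. Take $\ell=\rho\bar\kappa$ for a fixed $\rho\in(0,1)$, and $q=r/\ell$. Then (8) still holds, $n=4rN+1=o(N^2)$, and there are at most $2n$ non-central edges. The only remaining choice is $a$.

For $T_u\ge T_v$, the right side of (10) is the difference of the nonnegative vectors $y_u$ and $y_v+(T_u-T_v)\pi$, each with sum $T_u$. Hence $\kappa(P)\le\max_uT_u\le\ell+O(N)$, which is eventually below $\bar\kappa$.

As in (9), each trap has nominal mass $(p'+o(1))/N$, where $p'=\rho c/(2+\rho c)$. We again choose $\varepsilon$ small enough to keep both properties.

For each seed, the hidden central edges do not depend on $a$. Choose $a$ so that $s_a$ hides at least $(\gamma-o(1))N$ central edges on average. For a given seed, let $B$ index their targets.

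The traps indexed by $B$ can be entered only through another source. By step iv) above, their total mass under $\tilde\pi$ is $O(\theta)$. The deviation for that seed is therefore at least $2p'|B|/N-o(1)$. Taking expectations and letting $\rho\to1$ gives the bound. ∎

The ratio of the two bounds tends to one as $c\to0$. Randomization therefore does not improve the first-order constant.

## V. Illustrative Examples

*A torus.* The bidirectional $20\times20$ torus has $400$ nodes, $1600$ edges, degree and connectivity $4$, and diameter $20$. A central designer has $1201$ degrees of freedom. With $\tau=2$, Theorem 3 lets it hide at least $402$ edges at zero deviation. By Corollary 1, a design with radius $18$ that is exact on an open set has, for almost all weights, one degree of freedom and no hidden edge.

*A bottleneck.* The connectivity hypothesis matters. Let $u,i,i',j,k$ be distinct nodes. Suppose that $u$ is the only listener of $i$ and of $i'$, and that both $i$ and $i'$ listen to $j$ and $k$. Then $\pi_i=\eta_i\pi_u$ with $\eta_i=W_{ui}/(1-W_{ii})$, and likewise for $i'$. Put $s=\min\{\eta_iW_{ij},\eta_{i'}W_{i'k}\}$ and

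$$K_{ik}=-K_{ij}=s/\eta_i,\qquad K_{i'j}=-K_{i'k}=s/\eta_{i'},$$

with all other entries zero. This feedback satisfies $K\mathbf 1=0$ and $\pi^\intercal K=0$. It keeps $\tilde W$ nonnegative and its graph connected, so it is exact. It is $2$-local, and it hides an edge in a network of any size.

## VI. Conclusions

We have identified limits that locality places on the feedback approach of [1]. For designs that are exact on an open set, disjoint paths bound the available freedom at almost all weights. On rings, square tori and hypercubes, only the Laplacian design survives up to radius $D-2$. Under a budget of order $1/\bar\kappa$, the perturbation bound is asymptotically the minimax deviation of deterministic designs with radius $o(\bar\kappa)$. Radius $2\bar\kappa$, with two-way exchange of weights, removes the deviation at a cost of fewer than $3n$ hidden edges.

The limiting deviation remains open for radii between a small multiple of $\bar\kappa$ and $2\bar\kappa$, as does the exact randomized value at fixed $c$. The networks in Section IV have unbounded degree, and all our results concern static feedback.
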